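# Counting the pieces of the $r$-convex hull of a point cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

The $r$-convex hull of a sample is a standard support estimator, and its complexity is usually measured by the number of sample points on its boundary. Unlike the convex hull, it can have corners, and whole connected components, away from the sample. We ask how many. In every even dimension $d$ the maximum number of either, for $n$ points, has exact order $n^{d^2/4}$, although the convex hull and the $\alpha$-shape have only $O(n^{d/2})$ faces. In odd dimension we obtain order $n^{(d^2-1)/4}$ components and determine the maximum number of corners up to a factor $n$. In $\mathbb R^3$ the latter is at least cubic. We also show that the maximum number of vertices of the medial axis of a union of $n$ congruent balls has exact order $n^{\lceil d/2\rceil^2}$ for all $d\ge2$, which is $n^4$ in $\mathbb R^3$.

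**Keywords:** $r$-convex hull; Set estimation; Connected components; Union of balls; Medial axis.

**AMS subject classifications:** Primary 52C45; secondary 52A30, 62G05.

## 1 Introduction

The complexity of the convex hull of $n$ points in $\mathbb R^d$ is well understood. The hull is connected, its vertices are sample points, and it has $O(n^{\lfloor d/2\rfloor})$ faces by the Upper Bound Theorem [13]. The same theorem gives the bound $O(n^{\lceil d/2\rceil})$ for two non-convex reconstructions, the $\alpha$-shape [8, 9] and the union of balls centred at the sample [7]. Edelsbrunner and Pach [10] proved that a union of congruent balls can have that many voids.

A third reconstruction, the $r$-convex hull, is what remains after deleting all open balls of radius $r$ that miss the sample. See [8] for its geometry and [16] for its statistical properties. Pateiro-López and Rodríguez-Casal [15] measured the complexity of the planar estimator by the number of sample points on its boundary, and bounded the expectation of this number. Their Figure 1 shows three points whose closing by a closed disc contains a fourth, isolated point. That configuration has probability zero. However, if the three points move slightly inwards, the extra point grows into a curvilinear triangle, which is a component of the estimator containing no data. Disconnected hulls have also been observed in [6, 12]. It seems not to have been asked how many pieces can occur.

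We show that the exponent is quadratic in the dimension. For instance, the answer has order $n^4$ in $\mathbb R^4$ and $n^9$ in $\mathbb R^6$, where the $\alpha$-shape has $O(n^2)$ and $O(n^3)$ faces. Our bounds for the hull match in even dimension, and a gap remains in odd dimension. For the medial axis of a union of balls they match in every dimension.

The upper bounds are the easy part. They rest on an idea of Attali and Montanvert [3] and Amenta and Kolluri [1], who describe the medial axis through the Voronoi diagram of the vertices of the union. This applies the Upper Bound Theorem twice, and one might expect a large loss, since the $n^{\lceil d/2\rceil}$ vertices depend on only $dn$ parameters. We believe that the question of sharpness for the three-dimensional medial axis goes back to [1]. We know of no earlier example exceeding order $n^{\lceil d/2\rceil}$ for any of the quantities studied here.

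Section 2 contains the definitions and the main tool, Section 3 the statements, and Section 4 the proofs.

## 2 The estimator, its complexity and general tools

*2.1 The estimator*

Fix $d\ge2$ and put
$$p=\lfloor d/2\rfloor,\qquad q=\lceil d/2\rceil .$$
By scaling we take $r=1$. For a nonempty finite set $\mathcal X\subset\mathbb R^d$, the centres of the empty open unit balls form the closed set
$$V=\{v:\ \|v-x\|\ge1\text{ for all }x\in\mathcal X\}.$$
The $r$-convex hull of $\mathcal X$ is the compact set
$$C(\mathcal X)=\{z:\ \operatorname{dist}(z,V)\ge1\}.$$
The points of $V$ nearest to $z$ will be called the *contacts* of $z$.

*2.2 Measures of complexity*

**Definition 1.** A point $x\in\mathcal X$ is *extreme* if $\operatorname{dist}(x,V)=1$. A point $z\notin\mathcal X$ is a *corner* if $\operatorname{dist}(z,V)=1$ and $z$ has $d$ affinely independent contacts. A point is a *medial vertex* if it has $d+1$ affinely independent contacts.

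Extreme points are those counted in [15]. At a corner, $d$ empty balls meet on the boundary of the hull. Medial vertices are the vertices of the medial axis of the union of balls $V^c$. We write $\mathrm{Com}_d(n)$, $\mathrm{Cor}_d(n)$ and $\mathrm{Med}_d(n)$ for the largest numbers of components of $C(\mathcal X)$, of corners and of medial vertices, over sets of at most $n$ points.

**Example 1.** Let $\mathcal X\subset\mathbb R^2$ consist of the vertices of an equilateral triangle with centre $0$ and circumradius $\rho<1$, close to $1$. A point of norm $s\le1$ has squared distance at most $s^2+\rho^2-s\rho<1$ from some vertex, so $0\in C(\mathcal X)$. The three outer intersection points of the unit circles about $\mathcal X$ lie in $V$, and tend to the points of $-\mathcal X$ as $\rho\to1$. The open unit discs about them therefore cover the circle of centre $0$ and radius $1/2$. Hence the component of $0$ misses $\mathcal X$. By symmetry, $0$ is also a medial vertex.

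*2.3 Tools: Profiles*

Let $d\ge3$. We shall examine $V$ in windows of length $\varepsilon$ in one direction and width $\varepsilon^2$ in the others. As $\varepsilon\to0$, each sample point imposes a single quadratic inequality on the window. The next definition describes the outcome.

For $g=(g_0,g')\in\mathbb R\times\mathbb R^{d-3}$ put $\gamma(g)=\sqrt{1+\|g\|^2}-1$. We call $g$ *admissible* if $\|g'\|<\gamma(g)$.

**Definition 2.** An *$m$-profile* is a finite function, on a compact interval $I$ of positive length, of the form
$$f(t)=\min_{y\in\mathbb R^{d-2}}\ \max_{i\le m}\ \ell_i(t,y),\qquad \ell_i(t,y)=a_it+b_i+\langle g_i,y\rangle-\gamma(g_i)t^2, \tag{1}$$
with all $g_i$ admissible. A uniform limit of $m$-profiles on $I$ is *$m$-realizable*.

For each $t$, (1) is a linear program whose matrix does not depend on $t$. Taking basic solutions, the minimizer $y$ can be chosen bounded over $I$. By duality, $f$ is the maximum of finitely many convex combinations of the $\ell_i$ in which $y$ cancels. So a profile is continuous and consists of finitely many strictly concave pieces. Both classes in Definition 2 are preserved by adding constants and by the rescaling $\lambda^2f(t/\lambda)$, $\lambda>0$.

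For continuous $f$ on $I$ and $\xi\in\mathbb R$, let
$$f^\circ(\xi)=\min_{t\in I}\,(f(t)-2t\xi),$$
and let $S_f(\xi)$ be the set of minimizers. If $f$ is a profile, all the sets $S_f(\xi)$ lie in one finite set. We then call $\xi$ a *switch* of $f$ if $S_f(\xi)$ has more than one element.

## 3 Main results

The constants in this section depend only on $d$, except in Remark 1. The lower bounds hold for all large $n$.

**Theorem 1.** *If $\mathcal X\subset\mathbb R^d$ has $N$ extreme points, then the numbers of corners, of medial vertices and of components of $C(\mathcal X)$ are all $O(N^{q^2})$. Every component contains an extreme point or a corner.*

**Remark 1.** In the plane the bound is linear, which justifies the measure of complexity used in [15]. Theorem 3 of that paper gives $\mathbb E N=O(r_n^{-1/3}n^{1/3})$ for the $r_n$-convex hull of a random sample. Its hypotheses are that a disc of radius $\alpha\ge r_n$ rolls freely inside and outside the compact support, that the density is bounded away from $0$ and $\infty$ there, and that $nr_n^2/\log n\to\infty$. The same bound thus holds for the expected numbers of corners and components.

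Our main result shows that Theorem 1 is sharp in every even dimension.

**Theorem 2.** *There are sets of at most $n$ points in $\mathbb R^d$ whose hull has at least $c_d\,n^{\lfloor d^2/4\rfloor}$ components containing no sample point, where $c_d>0$. Consequently, for even $d$,*
$$\mathrm{Com}_d(n)\asymp\mathrm{Cor}_d(n)\asymp n^{d^2/4}.$$

For medial vertices the parity of $d$ is no obstacle.

**Theorem 3.** *For every $d\ge2$, $\ \mathrm{Med}_d(n)\asymp n^{\lceil d/2\rceil^2}$. In particular, $\mathrm{Med}_3(n)\asymp n^4$.*

Finally, the hull can be much more complex than the $\alpha$-shape already in $\mathbb R^3$.

**Theorem 4.** *For odd $d\ge3$, $\ \mathrm{Cor}_d(n)\ge c_d\,n^{q^2-1}$ with $c_d>0$. In particular, $\mathrm{Cor}_3(n)\ge c_3n^3$.*

**Remark 2.** The examples are not null events. They lie in $B(0,2)$, and all estimates in Proposition 1 below survive if each point is replaced by one or more points within distance $\varepsilon^4$ of it. The lower bounds are therefore reached with positive probability by a sample from any distribution whose support contains a ball of radius $2r$.

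**Remark 3.** For odd $d$ we have not found the exact orders of $\mathrm{Com}_d$ and $\mathrm{Cor}_d$. When $d=3$, the first lies between $n^2$ and $n^4$, and the second between $n^3$ and $n^4$.

## 4 Proofs

### Proof of Theorem 1

We use the Upper Bound Theorem in the following form: a polyhedron in $\mathbb R^{d+1}$ defined by $k$ inequalities has $O(k^q)$ faces.

**Lemma 1.** *Let $A\subset\mathbb R^d$ have $k$ elements. Only $O(k^q)$ points have $d+1$ affinely independent nearest points in $A$. Only $O(k^q)$ points are at distance $1$ from $A$ and have $d$ affinely independent nearest points in $A$.*

*Proof.* The point $(z,\|z\|^2-\operatorname{dist}(z,A)^2)$ belongs to the polyhedron
$$\{(z,s):\ s\ge2\langle z,a\rangle-\|a\|^2\text{ for all }a\in A\},$$
and the tight inequalities are those of the nearest points. In the first case it is a vertex. In the second it lies on a face of dimension at most one and on the paraboloid $s=\|z\|^2-1$, which meets a line at most twice. ∎

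Let $\mathcal E$ be the set of extreme points. Let $A$ be the set of points of $V$ at distance $1$ from $d$ affinely independent points of $\mathcal X$. Those sample points are extreme, so Lemma 1 applied to $\mathcal E$ gives $|A|=O(N^q)$. The next lemma is a form of the observation in [1, 3] that needs no general position.

**Lemma 2.** *Let $v\notin A$ be a contact of $z$, and let $\mathcal X_v=\{x\in\mathcal X:\|x-v\|=1\}$. There are nonnegative weights $\lambda_0$ and $\lambda_x$, $x\in\mathcal X_v$, with sum $1$, such that for all $v'\in\mathbb R^d$,*
$$\|v'-z\|^2-\|v-z\|^2=\lambda_0\|v'-v\|^2+\sum_{x\in\mathcal X_v}\lambda_x\big(\|v'-x\|^2-1\big). \tag{2}$$

*Proof.* It suffices to write $z$ as a convex combination $\lambda_0v+\sum\lambda_xx$. The two sides of (2) then have the same quadratic and linear terms, and both vanish at $v$.

Suppose that this is impossible. By separation there is $w$ with
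$$2\langle w,x-v\rangle<1<2\langle w,z-v\rangle,\qquad x\in\mathcal X_v .$$
Since $v\notin A$, some unit vector $e$ is orthogonal to all $x-v$, $x\in\mathcal X_v$. Choose its sign so that $\langle e,z-v\rangle\ge0$. For $v_t=v+te+t^2w$, $t>0$, and $x\in\mathcal X_v$,
$$\|v_t-x\|^2=1+t^2(1-2\langle w,x-v\rangle)+O(t^3),$$
$$\|v_t-z\|^2\le\|v-z\|^2+t^2(1-2\langle w,z-v\rangle)+O(t^3).$$
For small $t$, the point $v_t$ lies in $V$ and is closer to $z$ than $v$, a contradiction. ∎

Write $\rho(z)=\operatorname{dist}(z,V)$. The open set
$$\Omega=\{z:\ \rho(z)>0,\ \ \rho(z)^2+\operatorname{dist}(z,\mathcal E)^2>1\}$$
contains $C(\mathcal X)\setminus\mathcal E$. With $v'=z$, identity (2) reads
$$2\lambda_0\rho(z)^2+\sum\lambda_x\big(\rho(z)^2+\|z-x\|^2-1\big)=0,$$
which is impossible on $\Omega$. So all contacts of points of $\Omega$ lie in $A$. Lemma 1 now bounds the number of corners by $O(|A|^q)=O(N^{q^2})$.

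Suppose that a medial vertex $z$ has a contact $v\notin A$. Letting $v'$ range over its contacts in (2), we find that $\lambda_0=0$ and that each $x$ with $\lambda_x>0$ is equidistant from all of them. Hence $z=x\in\mathcal E$. The remaining medial vertices are counted by Lemma 1.

Finally, take a component that misses $\mathcal E$, and a point $z$ of largest norm in it. Near $z$ we have $\rho=\operatorname{dist}(\cdot,A)$. If a unit vector $e$ were orthogonal to all $v-z$ with $v\in A$ and $\|v-z\|=1$, the component would contain $z\pm te$ for small $t$. This contradicts the choice of $z$. So $\rho(z)=1$ and $z$ has $d$ affinely independent contacts. As $z$ is not extreme, it is a corner. ∎

### Proof of Theorem 2

For $d=2$, take widely separated copies of Example 1. Assume from now on that $d\ge3$. Proposition 1 turns realizable functions into point sets, and Proposition 2 provides an $O(m)$-realizable function with order $m^p$ pieces.

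Split $\mathbb R^d$ into orthogonal subspaces $E$ and $T$ of dimensions $p$ and $q$. Let $u_1,\dots,u_{p+1}\in E$ be unit vectors forming a regular simplex centred at $0$. Let $\tau_1,\dots,\tau_q$ be an orthonormal basis of $T$, and put $\tau_{p+1}=\tau_1$ if $d$ is even. We shall place many points of $V$ near a short segment through $u_j$ with direction $\tau_j$. Using orthogonal directions to multiply counts is the idea of Lenz's construction, as in [10].

Given continuous functions $f_j$ on intervals $I_j$, $j\le p+1$, and a closed interval $J\subset I_j$, define for $(\xi,\zeta)\in T\times E$
$$D_{j,J}(\xi,\zeta)=\|\xi\|^2-2\langle\zeta,u_j\rangle+\min_{t\in J}\,(f_j(t)-2t\xi_j),\qquad \xi_j=\langle\xi,\tau_j\rangle .$$
Put $D_j=D_{j,I_j}$. Since $\sum u_j=0$,
$$\sum_{j=1}^{p+1}D_j=(p+1)\|\xi\|^2+\sum_{j=1}^{p+1}f_j^\circ(\xi_j). \tag{3}$$

**Proposition 1.** *Let $f_1,\dots,f_{p+1}$ be $m$-realizable, and divide each $I_j$ into finitely many closed intervals $J$ of positive length. Let $Z\subset T\times E$ be compact and $0<\eta<1$. Then there are $\varepsilon\in(0,\eta)$, a set $\mathcal X$ of at most $(p+1)m+L_d$ points, with $L_d$ depending only on $d$, and nonempty compact sets $V_{j,J}\subset V$ such that, for $z=\varepsilon\xi+\varepsilon^2\zeta$ with $(\xi,\zeta)\in Z$:*

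*(i) $\operatorname{dist}(z,V)=\min_{j,J}\operatorname{dist}(z,V_{j,J})$;*

*(ii) $\widetilde D_{j,J}:=\varepsilon^{-2}(\operatorname{dist}(z,V_{j,J})^2-1)$ differs from $D_{j,J}(\xi,\zeta)$ by less than $\eta$;*

*(iii) every point of $V_{j,J}$ is within $\eta\varepsilon$ of the segment $u_j+\varepsilon J\tau_j$.*

*Proof.* By approximation we may assume that the $f_j$ are profiles. Fix $R$ larger than the norms of the chosen minimizers $y$ in (1). Add to each profile one function $\ell$ with $g=(1,0,\dots,0)$, $a=0$, and $b$ so negative that the profile is unchanged. Below, $\varepsilon\to0$ with all other data fixed.

*Step 1: the points.* Fix $j$ and write $u=u_j$, $\tau=\tau_j$, $I_j=[t^-,t^+]$. Identify $\{u,\tau\}^\perp$ with $\mathbb R^{d-2}$ through an orthonormal basis $e_0,\dots,e_{d-3}$ with $e_0\in T$. This is possible because $q\ge2$. For each function $\ell$ of $f_j$, with coefficients $a,b,g$, put
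$$G=1+\gamma(g),\qquad c=\frac{g-u}{G},\qquad a'=\frac a{2G},\qquad b'=-\frac bG-a'^2 .$$
Then $c$ is a unit vector orthogonal to $\tau$. We attach to $u$ the points
$$u+c+\varepsilon a'\tau+\tfrac12\varepsilon^2b'c,\qquad u\pm(1+\tfrac12\varepsilon^2R)e_k,\qquad u+(\pm1+\varepsilon t^\pm)\tau. \tag{4}$$

At $\varepsilon=0$ these are at distance greater than $1$ from every other vertex $u'$ of the simplex. Indeed, $\langle u,u'\rangle<0$ and $u'\perp e_0$, so admissibility gives
$$\|u'-u-c\|^2-1=\frac2G\Big(\gamma(g)(1-\langle u,u'\rangle)-\langle g,u'\rangle\Big)\ge\frac2G(\gamma(g)-\|g'\|)>0 .$$
For a unit vector $e\perp u$ we have $\|u'-u-e\|^2-1\ge\|u'-u\|^2-2>0$.

The set $\mathcal C=\{u,\ \pm\tau,\ \pm e_k,\ (e_0-u)/\sqrt2\}$ positively spans $\mathbb R^d$. So there is $c_0>0$, depending only on $d$, with
$$\max_{c\in\mathcal C}\langle s,c\rangle\ge c_0\|s\|,\qquad s\in\mathbb R^d. \tag{5}$$

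Every point $v$ of the closed unit ball $B$, other than the $u_j$, lies in an open unit ball whose closure misses all the $u_j$. For small $\lambda>0$, one may take the centre $\lambda\tau_1$ if $\|v\|<1$ and $(2-\lambda)v$ if $\|v\|=1$. Cover the compact set $\{v\in B:\|v-u_j\|\ge c_0\text{ for all }j\}$ by finitely many such balls, depending only on $d$. The set $\mathcal X$ consists of their centres and of the points (4) for all $j$.

*Step 2: the set $V$ near $u$.* Use coordinates $(t,y,w)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ given by
$$v=u+\varepsilon t\tau+\tfrac12\varepsilon^2\big(y+(w-t^2)u\big).$$
For bounded coordinates and the three kinds of points $x$ in (4), the quantity $\|v-x\|^2-1$ equals, respectively,
$$\frac{\varepsilon^2}{G}(w-\ell(t,y))+O(\varepsilon^4),\qquad \varepsilon^2(R+t^2\mp y_k)+O(\varepsilon^4),\qquad \pm2\varepsilon(t^\pm-t)+O(\varepsilon^2).$$
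All other points of $\mathcal X$ are at distance greater than $1$ from $v$ when $\varepsilon$ is small. This has two consequences.

(a) Fix $t$ interior to $I_j$, a minimizer $y$ in (1) with $\|y\|<R$, and $w>f_j(t)$. Then $v\in V$ for small $\varepsilon$.

(b) If $v\in V$ has bounded coordinates, then $\operatorname{dist}(t,I_j)=O(\varepsilon)$ and $w\ge\max_i\ell_i(t,y)-O(\varepsilon^2)$.

Also, uniformly on $Z$ and for bounded coordinates,
$$\varepsilon^{-2}(\|v-z\|^2-1)=w-2t\xi_j+\|\xi\|^2-2\langle\zeta,u\rangle+O(\varepsilon). \tag{6}$$

*Step 3: contacts have bounded coordinates.* Let $v$ be a contact of $z$. By (a) and (6),
$$\|v-z\|^2\le1+O(\varepsilon^2). \tag{7}$$
So $v$ is within $O(\varepsilon)$ of $B$. Since it avoids the covering balls of Step 1, $v=u+s$ with $\|s\|<c_0$ for some $u=u_j$.

We have $2\langle s,c\rangle\le\|s\|^2+O(\varepsilon)$ for every $c\in\mathcal C$. For $c=u$ this follows from (7). For the other $c$ it follows from $\|v-x\|\ge1$, where $x$ is the point in (4) that tends to $u+c$. By (5), $2c_0\|s\|\le c_0\|s\|+O(\varepsilon)$, so $s=O(\varepsilon)$.

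Now expand the same inequalities for $c\ne\pm\tau$, using $s=O(\varepsilon)$, $c\perp\tau$ and $\langle z,u\rangle=O(\varepsilon^2)$. They give $\langle s,c\rangle\le O(\varepsilon^2)$. These vectors $c$ positively span $\tau^\perp$, so the projection of $s$ onto $\tau^\perp$ is $O(\varepsilon^2)$. Thus $(t,y,w)$ is bounded, uniformly on $Z$.

*Step 4: conclusion.* Choose $L$ larger than this bound, than $R$, and than $1+\max|f_j|$ for all $j$. Let $V_{j,J}$ consist of the points of $V$ whose coordinates at $u_j$ satisfy
$$\operatorname{dist}(t,J)\le\sqrt\varepsilon,\qquad \|y\|\le L,\qquad |w|\le L .$$
For small $\varepsilon$, (iii) is clear and (i) follows from Step 3 and (b). The lower estimate in (ii) follows from (b) and (6). For the upper estimate, apply (a) and (6) to a sufficiently fine finite set of interior points $t$ of $J$, with $w=f_j(t)+\eta/2$. ∎

We now define the functions to be realized. Put $K=25$ and, for $0\le\delta<1$ and $t>0$,
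$$\Pi_\delta(t)=\max_{i\in\mathbb Z}K^{2i}\,\pi_\delta(t/K^i),\qquad \pi_\delta(t)=\max\Big\{\frac{5t-1}4,\ 5t-4,\ (26-\delta)t-25\Big\}.$$
This function is convex and increasing. It satisfies $\Pi_\delta(Kt)=K^2\Pi_\delta(t)$ and $\Pi_\delta(K^i)=K^{2i}$. The function $\Pi_0$ is the linear interpolant of $t^2$ at the points $K^i$, and the first two lines in $\pi_0$ merely support it at $t=1$. Positive $\delta$ will be needed for Theorems 3 and 4.

From now on $m$ is a large even integer, and
$$M=m^p/2,\qquad I=[1,K^M].$$

**Proposition 2.** *There are at most $2pm$ affine functions $L_i$ such that*
$$\Pi_\delta(t)=\min_{y\in\mathbb R^{2p-2}}\max_iL_i(t,y),\qquad t\in I .$$

**Remark 4.** Polytopes with planar shadows of this size were constructed by Amenta and Ziegler [2]. Bach, Disser, Huiberts and Mosis [4] obtained shadows with equally spaced vertices on a parabola. We need geometric spacing and additional short edges, so we give a proof. It adapts the reflection method of [5, 11], with $m$ folds at each step.

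*Proof.* Let $h=\log5$ and $\Theta=\{\pm\log2,\ h\}+2h\mathbb Z$. Define $\beta=5/2$ on $\pm\log2+2h\mathbb Z$ and $\beta=(26-\delta)/5$ on $h+2h\mathbb Z$. The pair $(\Theta,\beta)$ is invariant under reflection in every point of $h\mathbb Z$, and
$$\Pi_\delta(t)=\max_{\theta\in\Theta}\big(\beta(\theta)e^\theta t-e^{2\theta}\big).$$

Put $H_l=hm^l$ and $\varphi_l(\theta)=\operatorname{dist}(\theta,2H_l\mathbb Z)$. The map $\varphi_l$ is $1$-Lipschitz, folds $\mathbb R$ onto $[0,H_l]$, and preserves $\Theta$ and $\beta$. Consider the functions
$$F_p(\theta)=e^\theta+se^{-\theta},\qquad F_l(\theta)=A_le^\theta+B_le^{-\theta}\quad(1\le l<p),$$
and the following system of at most $2pm$ linear inequalities in $t,s,A_l,B_l$:
$$\begin{aligned}F_1(\theta)&\ge\beta(\theta)t, &&\theta\in\Theta\cap[0,H_1],\\ F_{l+1}(iH_l)&\ge F_l(\varphi_l(iH_l)), &&0\le i\le m,\ \ 1\le l<p.\end{aligned} \tag{8}$$
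We claim that, for $t\in I$, the least feasible $s$ is $\Pi_\delta(t)$.

First let $s=\Pi_\delta(t)$. Then $F_p\ge\beta t$ on $\Theta$, and
$$F_p(\theta)=2\sqrt s\cosh(\theta-\theta_p),\qquad \theta_p=\tfrac12\log s\in[0,H_p].$$
Put $\theta_l=\varphi_l(\theta_{l+1})$ and $F_l(\theta)=2\sqrt s\cosh(\theta-\theta_l)$. The second line of (8) holds because $\varphi_l$ is $1$-Lipschitz. The first holds because $F_1$ is $F_p$ composed with a symmetry of $(\Theta,\beta)$. So this $s$ is feasible. Moreover $F_p\circ\varphi_p\le F_p$, so the maximum defining $\Pi_\delta(t)$ is attained in $\Theta\cap[0,H_p]$.

Conversely, assume (8). On $[iH_l,(i+1)H_l]$, $0\le i<m$, the function $e^\theta(F_{l+1}-F_l\circ\varphi_l)$ has the form $Ae^{2\theta}+B$. It is nonnegative at the endpoints, hence throughout. By induction on $l$, $F_p\ge\beta t$ on $\Theta\cap[0,H_p]$. Therefore $s\ge\Pi_\delta(t)$, and the claim is proved.

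Finally substitute $B_l=B_l'+\lambda^{p-l}s$, with $0<\lambda<e^{-H_p}$. After all terms are moved to the left, $s$ has a positive coefficient in every inequality of (8). Each can therefore be written as $s\ge L_i(t,y)$, with $y=(A_l,B_l')_{l<p}$. ∎

**Lemma 3.** *On a compact interval, a finite function of the form $\min_{y\in\mathbb R^{d-2}}\max_{i\le k}(a_it+b_i+\langle g_i,y\rangle)$, with arbitrary $g_i$, is $2k$-realizable.*

*Proof.* Replace each term with $g_i=0$ by two terms with $g_i=(\pm\lambda,0,\dots,0)$. Since minimizers can be chosen bounded, the function changes by $O(\lambda)$. So we may assume that all $g_i\ne0$ and, after a linear change of $y$, that all first coordinates $g_{i,0}$ are nonzero.

Replacing every $g_i$ by $(\lambda g_{i,0},\lambda^3g_i')$ does not alter the minimum. For small $\lambda>0$ the new vectors are admissible, because $\gamma\sim\lambda^2g_{i,0}^2/2$. Inserting the terms $-\gamma t^2$ then produces a profile within $O(\lambda^2)$ of the function. ∎

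We can now finish the proof of Theorem 2. Let $\omega=25/(169(p+1))$. Since $2p-2\le d-2$, the function $\omega\Pi_0$ is $4pm$-realizable on $I$. For real $x$ put
$$\psi(x)=(p+1)x^2+(\omega\Pi_0)^\circ(x)=(p+1)x^2+\min_{0\le i\le M}(\omega K^{2i}-2K^ix).$$
The minimizing index changes at the points $x_i=13\omega K^i$, $0\le i<M$, where
$$\psi(x_i)=K^{2i}\big(169(p+1)\omega^2-25\omega\big)=0 .$$
Between consecutive $x_i$ the function $\psi$ is strictly convex, hence negative. For $1\le i\le M-2$, choose disjoint closed intervals $\Xi_i\subset(x_{i-1},x_{i+1})$ with $x_i$ in their interiors. Fix $b>0$ such that $\psi+b<0$ at all their endpoints.

Take $f_j=\omega\Pi_0$ for $j<q$ and $f_q=\omega\Pi_0+b$. If $d$ is even, take also $f_{p+1}(t)=2x_{M-1}|t|$ on $[-1,1]$. This is $4$-realizable by Lemma 3, and $f_{p+1}^\circ=0$ on every $\Xi_i$. On each box $\Xi_{i_1}\times\dots\times\Xi_{i_q}\subset T$, (3) becomes
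$$\sum_jD_j=b+\sum_{j=1}^q\psi(\xi_j).$$

Let $Q$ be the product of such a box with a large ball in $E$. Then $\min_jD_j<0$ on $\partial Q$. On the boundary of the box this holds because the sum is negative. On the boundary of the ball it holds because $\max_j\langle\zeta,u_j\rangle\to\infty$ as $\|\zeta\|\to\infty$.

The map $\zeta\mapsto(\langle\zeta,u_j\rangle)_j$ is onto the vectors with sum zero. So at $\xi=(x_{i_1},\dots,x_{i_q})$ we can choose $\zeta$ making all the $D_j$ equal to $b/(p+1)>0$. We take the ball large enough to contain this $\zeta$ in its interior.

Apply Proposition 1, with $Z$ the union of the sets $Q$ and $\eta$ small. The image of each $Q$ under the linear bijection $(\xi,\zeta)\mapsto z$ meets $C(\mathcal X)$, while its boundary does not. Hence it contains a component. We obtain $(M-2)^q$ components from $O(m)$ points, and only $O(m)$ of them can contain a sample point. Since $pq=\lfloor d^2/4\rfloor\ge2$, the first assertion follows. The second follows from Theorem 1. ∎

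### Proof of Theorem 3

Theorem 1 gives the upper bound, and Example 1 settles $d=2$. For $d\ge3$ we need profiles with many switches.

**Lemma 4.** *If $f$ is $k$-realizable and $l+1$ of the sets $S_f(\xi)$ are pairwise disjoint, then some $k$-profile has at least $l$ switches.*

*Proof.* By compactness, the corresponding sets remain disjoint for any profile close enough to $f$. Suppose that this profile had no switch strictly between two consecutive values of $\xi$. Its minimizer there would be unique and, lying in a finite set, constant. By continuity it would be a minimizer at both ends, a contradiction. ∎

**Proposition 3.** *There is an $O(m)$-profile with at least $m^q/2$ switches.*

*Proof.* If $d$ is even, then $q=p$. We apply Lemma 4 to $\Pi_0$, for which $S_{\Pi_0}(K^i)=\{K^i\}$, $0\le i\le M$.

Let $d$ be odd. One coordinate of $y$ is now spare, and we use it, with the quadratic terms of (1), to gain a factor $m$. Put $U(t)=\frac85\Pi_\delta(t)-t^2$. For a set $\Gamma$ of at most $2m+1$ positive numbers, let
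$$f=\max_{\sigma\in\Gamma}P_\sigma,\qquad P_\sigma(t)=\sigma U(t)-\gamma(\sigma)t^2,\qquad \gamma(\sigma)=\sqrt{1+\sigma^2}-1 .$$

*Step 1: $f$ is $O(m)$-realizable on $I$.* Since $d-3=2p-2$, Proposition 2 gives
$$\tfrac85\Pi_\delta(t)=\min_{y'\in\mathbb R^{d-3}}\max_i\,(a_it+b_i+\langle g_i',y'\rangle).$$
Form the profile with coefficients $(\Lambda a_i,\Lambda b_i,(-\Lambda,g_i'))$ for all $i$, and $(0,0,(\sigma,0))$ for $\sigma\in\Gamma$. All its vectors are admissible for large $\Lambda$. Minimizing over $y'$, we find that it equals
$$\min_{y_0}\ \max\Big\{\Lambda(U(t)-y_0)+O(1),\ \ \max_{\sigma\in\Gamma}(\sigma y_0-\gamma(\sigma)t^2)\Big\}.$$
The second entry is increasing and Lipschitz in $y_0$. As $\Lambda\to\infty$, the first tends to $+\infty$ for $y_0\le U(t)-\Lambda^{-1/2}$ and to $-\infty$ at $y_0=U(t)+\Lambda^{-1/2}$. So these profiles converge uniformly to $f$.

*Step 2: choice of $\Gamma$.* For small $\delta>0$ we have $\Pi_\delta(t)=5t-4$ on $J=[1,21/(21-\delta)]$. There $U$ equals $U_0(t)=8t-\frac{32}5-t^2$. For $t$ near $1$,
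$$F(t):=\max_{\sigma>0}\big(\sigma U_0(t)-\gamma(\sigma)t^2\big)=t^2-\sqrt{t^4-U_0(t)^2},$$
with maximizer $\sigma(t)=U_0(t)/\sqrt{t^4-U_0(t)^2}$. Direct computation gives
$$\sigma(1)=\tfrac34,\qquad \gamma(\tfrac34)=\tfrac14,\qquad F'(1)=4,\qquad F''(1)=43 .$$
Divide $J$ by equally spaced points $t_0<\dots<t_{2m}$, including its endpoints, with spacing $\Delta$. Let $\Gamma=\{\sigma(t_k):0\le k\le2m\}$ and $\chi_k=F'(t_k)/2$. As $\delta\to0$, all elements of $\Gamma$ tend to $3/4$ and all $\chi_k$ tend to $2$.

For small $\delta$ we have $F''\ge42$ and $(F-P_\sigma)''\le46$ on $J$, for all $\sigma\in\Gamma$. Since $P_{\sigma(t_k)}$ is tangent to $F$ at $t_k$,
$$0\le F-f\le23(\Delta/2)^2<6\Delta^2\quad\text{on }J .$$
Any minimizer $t$ of $f(t)-2\chi_kt$ over $J$ therefore satisfies $21(t-t_k)^2\le6\Delta^2$, so that
$$|t-t_k|<\Delta. \tag{9}$$

*Step 3: the minimizers over $[K^{-M},K^M]$ lie in $J$.* As $\delta\to0$, the function $f(t)-2\chi_kt$ converges uniformly on this interval to $\frac65\Pi_0(t)-t^2-4t$. The limit is strictly concave between consecutive powers of $K$, and equals $K^{2i}/5-4K^i$ at $K^i$. Its only minimizer is $t=1$. So for small $\delta$ there is no minimizer with $t\ge2$.

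For $t<1$ the slopes of $\Pi_\delta$ are at most $5/4$, so those of $P_\sigma$ are less than $2$. Between $J$ and $t=2$ the slopes of $\Pi_\delta$ are at least $26-\delta$, so those of $P_\sigma$ exceed $20$. Since $2\chi_k$ is close to $4$, all minimizers lie in $J$.

Finally, $f(Kt)=K^2f(t)$. By Step 3 and (9), the sets $S_f(K^i\chi_k)$, with $0\le i<M$ and $k$ even, are pairwise disjoint. There are $M(m+1)$ of them, so Lemma 4 gives at least $Mm=m^q/2$ switches. ∎

We shall use the Poincaré–Miranda theorem [14]. It states that $d$ continuous functions on a box in $\mathbb R^d$ have a common zero if, for each $k$, the $k$-th function is positive on one of the two faces normal to the $k$-th axis and negative on the other.

Let every $f_j$ be the profile $f$ of Proposition 3. For each $j\le q$ choose a switch $\xi_j^*$. Cut $I_j$ into three consecutive closed intervals $J_j^-,J_j^0,J_j^+$ of positive length, such that the finite set $S_f(\xi_j^*)$ meets both outer intervals and misses the middle one.

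The difference $D_{j,J_j^-}-D_{j,J_j^+}$ depends only on $\xi_j$, is strictly increasing, and vanishes at $\xi_j^*$. Restrict $\xi_j$ to a small closed interval around $\xi_j^*$ on which $D_{j,J_j^0}>D_j$. We take these intervals disjoint for different switches.

On $E$ use the coordinates $\zeta_j=\langle\zeta,u_j-u_{p+1}\rangle$, $j\le p$. Then $D_j-D_{p+1}$ equals $-2\zeta_j$ plus a bounded function of $\xi$. If each $\zeta_j$ ranges over a sufficiently large interval centred at $0$, the $d$ functions
$$D_{j,J_j^-}-D_{j,J_j^+}\quad(j\le q),\qquad\qquad D_j-D_{p+1}\quad(j\le p) \tag{10}$$
satisfy the sign conditions on the resulting box.

Apply Proposition 1 to the union of the boxes, over all choices of switches, and to a common refinement of all the cuts. For an interval that is a union of cells, define $\widetilde D$ as the minimum over those cells. For small $\eta$, the sign conditions and the inequalities $D_{j,J_j^0}>D_j$ remain true for the $\widetilde D$. So each box contains a common zero of the functions (10) with $\widetilde D$ in place of $D$.

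By (i) and (iii), the corresponding point $z$ has a contact $v_j$ near each $u_j$. For $j\le q$ it has two such contacts, $v_j=v_j^-$ and $v_j^+$, with
$$\|v_j^\pm-u_j-\varepsilon t_j^\pm\tau_j\|\le\eta\varepsilon,\qquad t_j^\pm\in J_j^\pm .$$
The differences $t_j^+-t_j^-$ are at least the length of $J_j^0$. Hence, as $\eta\to0$,
$$\frac{v_j^+-v_j^-}{\varepsilon(t_j^+-t_j^-)}\to\tau_j\quad(j\le q),\qquad\qquad v_j-v_{p+1}\to u_j-u_{p+1}\quad(j\le p). \tag{11}$$
The limits form a basis of $\mathbb R^d$. For small $\eta$ the $d+1$ contacts are therefore affinely independent, and $z$ is a medial vertex. The boxes are disjoint, so $O(m)$ points produce at least $(m^q/2)^q$ medial vertices. ∎

### Proof of Theorem 4

Here $q=p+1$. We repeat the last argument, using one of the equations to fix the distance from $V$. Take $f_q=\omega\Pi_0+b$, as in the proof of Theorem 2. For $j\le p$ take $f_j(t)=\lambda^2f(t/\lambda)$, where $f$ is the profile of Proposition 3 and $\lambda>0$ is small.

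For $j\le p$, let $\xi_j$ range over a small interval around a switch of $f_j$, as before. These intervals can be taken to be $\lambda$ times those used for $f$, and $f_j^\circ(\lambda x)=\lambda^2f^\circ(x)$. By (3),
$$\sum_jD_j=\psi(\xi_q)+b+O(\lambda^2).$$
Let $\xi_q$ range from $x_i$ to the right endpoint of $\Xi_i$, for some $1\le i\le M-2$. For small $\lambda$, the sum is positive at the first end and negative at the second. We may therefore replace the $q$-th function in (10) by $\sum_jD_j$ and keep the sign conditions.

Apply Proposition 1 and the Poincaré–Miranda theorem again. At the resulting point $z$ the $\widetilde D_j$ are equal and have sum zero, so $\operatorname{dist}(z,V)=1$. There are two contacts near each of $u_1,\dots,u_p$ and one near $u_{p+1}$. As in (11), these $2p+1=d$ contacts are affinely independent for small $\eta$. Thus $z$ is a corner unless it is one of the $O(m)$ sample points. The number of disjoint boxes is at least
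$$(m^q/2)^p\,(M-2)\asymp m^{pq+p}=m^{q^2-1},$$
and the theorem follows. ∎
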